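# Cooling log-sum-exp networks: real powers of posynomials and a threshold linear in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-sum-exp network of temperature $T$ can be rewritten exactly at temperature $T/p$ when $p$ is a positive integer. We ask what happens for real $p$, that is, how close a real power of a posynomial is to a posynomial. We prove that, in $n$ variables, every power $p\ge n$ of every posynomial is within a factor $C_n$ of a posynomial, whatever its exponents, coefficients and number of terms. For every non-integer $p<\lfloor (n+1)/3\rfloor$, no such factor exists. In the plane the threshold is exactly $p=1$.

In unrestricted dimension, the worst factor for $K$ terms and $p>1$ has order $K^{\theta(1-\theta)}$, where $\theta$ is the fractional part of $p$. Exact interpolation on any $m$ points of the line survives cooling if and only if $p$ is an integer or $p\ge\lfloor (m-3)/2\rfloor$. In any dimension, it survives when $p\ge m^2/2$.

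## I. Introduction

### A. Motivation and context

Log-sum-exp functions and posynomials are useful surrogate models because they can be optimized by convex or geometric programming [2], [3]. Calafiore, Gaubert and Possieri [1] realized the class $\mathrm{LSE}_T$ of log-sum-exp functions of temperature $T$ as a neural network, and proved that these classes approximate every continuous convex function on a compact convex set. Their Lemma 1 states that
$$\mathrm{LSE}_T\subset \mathrm{LSE}_{T/p},\qquad p=1,2,\dots$$
The proof expands a $p$-th power, so it does not cover other ratios. The temperature, however, is tuned as a continuous parameter. This suggests the question studied here: *how much of a network can be lost when its temperature is divided by a real number, if the new network may have any number of neurons?*

Three earlier lines of work are close to this question. The real powers of a Laplace transform that are again Laplace transforms form its Jørgensen set [4], of which Gindikin's set for symmetric cones is the best known example [5]. That theory concerns exact identities, which for $(1+z)^p$ fail at every non-integer $p$. FitzGerald and Horn [6] found the entrywise powers that preserve positive semidefiniteness in a given order, and the answer is the same for Hankel matrices [7]. In our setting this corresponds to equally spaced data on a line. Finally, in one variable, log-convex functions are classically approximated within a constant factor by sums of tangent monomials [8], [9].

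In several variables, the only general estimates we know come from comparing a sum with its largest term, as in [1, Lemma 2], or from the power mean inequality. For a network with $K$ neurons they give an error of order $\log K$.

### B. Contributions

The main result, Theorem 1, removes the dependence on $K$. A network with $n$ inputs can be reproduced at any temperature $S\le T/n$ with error $O_n(S)$, uniformly on $\mathbb R^n$ and over all widths and weights. The proof regards $n$ factors of the power as $n$ samples from the softmax distribution of the network. It shows that so few samples already suffice to select a good tangent monomial with probability bounded below.

Theorem 2 shows that a cooling ratio linear in $n$ is necessary. For non-integer ratios below $\lfloor (n+1)/3\rfloor$, the error can be of order $S\log K$. Theorem 3 gives the exact coefficient of $\log K$ in unrestricted dimension. Theorem 4 extends the FitzGerald–Horn threshold to arbitrary nodes on the line, and Theorem 5 gives an explicit threshold for arbitrary nodes in any dimension.

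The dimension threshold is found exactly for $n\le2$. For $n\ge3$ it is determined only up to a constant factor, which tends to three.

### C. Organization of the paper

Section II restates the question for exponential sums. Section III treats uniform approximation, and Section IV treats exact matching of data. Section V translates the results back to networks, and Section VI lists what remains open.

## II. Notation and technical preliminaries

### A. Log-sum-exp functions and powers of posynomials

Let $\mathcal E_n$ be the class of functions
$$F(x)=\sum_{a\in A}c_a e^{\langle a,x\rangle},\qquad x\in\mathbb R^n,$$
where the set of *slopes* $A\subset\mathbb R^n$ is finite and nonempty, and $c_a>0$. These are the posynomials in the variables $e^{x_i}$. The class is closed under sums and products, and $\mathrm{LSE}_T=\{T\log F: F\in\mathcal E_n\}$.

For $p>0$, define the *distortion*
$$D_p(F)=\inf\{D:\ F^p\le G\le DF^p \text{ on }\mathbb R^n\text{ for some }G\in\mathcal E_n\},$$
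and let $\Delta_n(p)=\sup_{F\in\mathcal E_n}D_p(F)$. Since $G$ may be rescaled,
$$\inf_{g\in \mathrm{LSE}_{T/p}}\|T\log F-g\|_\infty=\frac{T}{2p}\log D_p(F).\tag{1}$$
We have $D_p(F)=1$ for integer $p$, and multiplication by $F$ gives $D_{p+1}(F)\le D_p(F)$. Throughout, $\theta=p-\lfloor p\rfloor$.

### B. Tangent monomials

Fix $F\in\mathcal E_n$. Each $x$ defines a probability on $A$,
$$P_x(a)=c_ae^{\langle a,x\rangle}/F(x).$$
Note that $\log(P_{x'}(a)/P_x(a))$ is an affine function of $a$. For $b\in\mathbb R^n$, set
$$M_b(x)=\inf_{v\in\mathbb R^n}\sum_aP_x(a)e^{\langle a-b,v\rangle}
=\frac{\kappa_b\,e^{\langle b,x\rangle}}{F(x)},\qquad \kappa_b=\inf_uF(u)e^{-\langle b,u\rangle}.$$
Then $0\le M_b\le1$, and $\kappa_b>0$ exactly when $b\in\operatorname{conv}A$. The function $FM_b$ is the largest exponential of slope $b$ below $F$. As a function of $b$, $M_b(x)$ is upper semicontinuous and log-concave, so its positive superlevel sets are compact and convex.

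**Lemma 1.** *Let $0<\delta\le1$.*

1. *If $P_x\ge\delta Q$ for a probability $Q$ with mean $b$, then $M_b(x)\ge\delta$.*
2. *Let $\Lambda$ be nonempty, closed and convex. If every closed halfspace containing $\Lambda$ has $P_x$-mass at least $\delta$, then $M_b(x)\ge\delta$ for some $b\in\Lambda$.*

*Proof.* Item 1 is Jensen's inequality. For item 2, the set $Z=\{b:M_b(x)\ge\delta\}$ is compact and convex, and it contains the mean of $P_x$. If it missed $\Lambda$, some closed halfspace $H\supset\Lambda$ would miss $Z$. But the mean of $P_x$ conditioned on $H$ lies in $H$, and it lies in $Z$ by item 1. ∎

The next lemma connects distortion with sampling. A *rule using $j$ samples* is a stochastic matrix $w(\mathbf a,b)$, indexed by $\mathbf a\in A^j$ and by $b$ in a finite subset of $\operatorname{conv}A$. Its *score* at $x$ is
$$\Psi(w,x)=\sum_{\mathbf a,b}P_x^{\otimes j}(\mathbf a)\,w(\mathbf a,b)\,M_b(x).$$

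**Lemma 2.** *If a rule using $j$ samples has score at least $c>0$ at every $x$, then $D_p(F)\le1/c$ for all real $p\ge j$.*

*Proof.* The function
$$G(x)=\sum_{\mathbf a,b}w(\mathbf a,b)\,\kappa_b^{\theta}\,c_{a_1}\cdots c_{a_j}\,e^{\langle a_1+\dots+a_j+\theta b,\,x\rangle}$$
belongs to $\mathcal E_n$. The ratio $G/F^{j+\theta}$ is the score with $M_b$ replaced by $M_b^\theta$. Since $M_b\le M_b^\theta\le1$, it lies in $[c,1]$. Now multiply $G$ by $F^{\lfloor p\rfloor-j}/c$. ∎

### C. Classical results used below

We use von Neumann's minimax theorem, the theorems of Radon, Helly, Carathéodory and Ramsey, and the following facts.

* **Centerpoints** [10]. The convex hull of any $N$ points of $\mathbb R^n$, repetitions allowed, contains a point $b$ such that every closed halfspace containing $b$ contains at least $N/(n+1)$ of the points.
* **Uniform convergence** [11]. Call a sample *$\eta$-representative* for $P$ if its empirical measure is within $\eta$ of $P$ on every closed halfspace. For $N\ge N_0(n,\eta)$ and every probability $P$ on $\mathbb R^n$, $N$ independent draws from $P$ are $\eta$-representative with probability at least $1-\eta$.
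* **Entrywise powers** [6]. If a positive semidefinite matrix of order $j+1$ has positive entries, its entrywise $p$-th power is positive semidefinite for every real $p\ge\max(j-1,0)$.
* **Zeros** [12]. A nonzero solution of a homogeneous constant-coefficient linear differential equation of order $d$, with real characteristic roots, has at most $d-1$ real zeros, counted with multiplicity.

## III. Uniform approximation at a lower temperature

### A. What $n$ samples reveal

Let $P$ be a finitely supported probability on $\mathbb R^n$, let $\varepsilon>0$, and let $\sigma\in\{+,-\}$. A tuple of points is *$\sigma$-shallow* if there is an affine function $\ell$, called a *witness*, such that
$$\ell\ge0\text{ on the tuple},\qquad P\{\ell\ge0\}<\varepsilon,\qquad \sigma\,\partial_n\ell\ge0.$$
Subtuples of a $\sigma$-shallow tuple are $\sigma$-shallow. Put $k=\lfloor n/2\rfloor$. An $n$-tuple is *regular* if both of the following hold.

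* (R1) No subtuple of length $k+1$ is shallow for either sign.
* (R2) If $n$ is even, there is a sign $\sigma$ such that no subtuple of length $k$ is $\sigma$-shallow.

**Lemma 3.** *There are $\varepsilon,\gamma\in(0,1)$, depending only on $n$, such that $n$ independent draws from any $P$ are regular with probability at least $\gamma$.*

*Proof.* By Ramsey's theorem, there is $R=R(n)$ with the following property. Whenever the subsets of $\{1,\dots,R\}$ of size at most $k+1$ are given four colors, there is a set $U$ of size $n+2$ within which the color of such a subset depends only on its size.

Take $\varepsilon=2^{-R-2}/R$ and draw $R$ independent points. For each shallow subtuple and each applicable sign, fix a witness that depends only on that subtuple and sign. It is nonnegative at any given other sample with probability less than $\varepsilon$. By a union bound, with probability at least $1/2$ every witness is negative at all samples outside its own subtuple. Assume this event. Color each subtuple by the set of signs for which it is shallow, and choose $U$ as above.

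Radon's theorem splits $U$ into parts $I,J$ whose convex hulls meet, with $|I|\le k+1$. A witness for $I$ would be both nonnegative and negative at a common point. Thus $I$ is shallow for neither sign. The same then holds for a subset of $U$ of size $k+1$ containing $I$, and hence for all subsets of $U$ of that size.

If $n=2k$, apply Radon's theorem to $n+1$ points of $U$ after deleting their last coordinate. We obtain disjoint $I,J$ with $|I|\le k$, and points $u,v$ in their respective convex hulls with $v-u=te_n$. Choose $\sigma$ with $\sigma t\ge0$. A $\sigma$-witness for $I$ would satisfy $0>\ell(v)\ge\ell(u)\ge0$. As before, it follows that no $k$-subset of $U$ is $\sigma$-shallow.

Thus every $n$-subset of $U$ is regular. By symmetry of the draws, we may take $\gamma=\frac12\binom Rn^{-1}$. ∎

These values of $\varepsilon,\gamma$ are fixed until the end of Section III-B.

**Lemma 4.** *Draw $x$ from a finitely supported probability $\pi$, and then draw $\mathbf a$ from $P_x^{\otimes n}$. Let $x'$ be a conditionally independent copy of $x$ given $\mathbf a$. Then*
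$$\sum_{a\in A}\min\{P_x(a),P_{x'}(a)\}\ge\varepsilon\tag{2}$$
*with probability at least a constant $\gamma_1>0$ that depends only on $n$.*

*Proof.* The *pattern* of $(x,\mathbf a)$ is the set of pairs $(I,\sigma)$ such that $(a_i)_{i\in I}$ is $\sigma$-shallow for $P_x$. There are at most $2^{2^{n+1}}$ patterns, and the pattern determines regularity. By Lemma 3, some regular pattern has probability at least $\gamma_0=\gamma\,2^{-2^{n+1}}$. By conditional independence and the Cauchy–Schwarz inequality, $(x,\mathbf a)$ and $(x',\mathbf a)$ both have this pattern with probability at least $\gamma_1=\gamma_0^2$.

Suppose that they do, and that (2) fails. Let $\ell=\log(P_{x'}/P_x)$, viewed as an affine function on $\mathbb R^n$. Both $P_x\{\ell\ge0\}$ and $P_{x'}\{-\ell\ge0\}$ are at most the sum in (2), hence less than $\varepsilon$. Put $I=\{i:\ell(a_i)\ge0\}$ and choose $\sigma$ with $\sigma\partial_n\ell\ge0$. In the common pattern, $I$ is $\sigma$-shallow and its complement is $(-\sigma)$-shallow. By (R1), both have size at most $k$. Therefore $n=2k$ and both have size $k$, which contradicts (R2). ∎

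### B. A bound independent of the width

In low dimensions, one sample can be saved by selecting a line instead of a point. The next lemma adapts the classical one-variable construction of [8], [9] for this purpose.

**Lemma 5.** *Let $0<\theta<1$, and let $\Lambda$ be a line meeting $\operatorname{conv}A$. There is $G_\Lambda\in\mathcal E_n$ such that*
$$F^\theta\max_{b\in\Lambda}M_b^\theta\le G_\Lambda\le30F^\theta .$$

*Proof.* Write $\Lambda=\{b_0+tv\}$. The left side equals $\exp(\theta\langle b_0,x\rangle+\varphi(\langle v,x\rangle))$, where
$$\varphi(u)=\max_t\ \theta\,(tu+\log\kappa_{b_0+tv})$$
and $t$ ranges over a compact interval. On that interval $\log\kappa$ is finite, concave and upper semicontinuous, hence continuous. A fine grid of values of $t$, including the endpoints, gives finitely many affine functions $\ell_i\le\varphi$ with $\max_i\ell_i\ge\varphi-1$. Raise each one until $\inf(\varphi-\ell_i)=0$.

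The intervals $J_i=\{\varphi-\ell_i\le1\}$ cover $\mathbb R$. Keep a minimal subcover and number it from left to right, so that $J_i\cap J_{i+2}=\emptyset$. Choose $u_i$ with $(\varphi-\ell_i)(u_i)\le1/2$. The affine function $\ell_i-\ell_{i+2}$ exceeds $1/2$ at $u_i$ and is below $-1/2$ at $u_{i+2}$. These inequalities persist on $(-\infty,u_i]$ and $[u_{i+2},\infty)$, respectively.

Given $u$, divide the indices by parity and by whether $u_i\ge u$. In each of the four classes the terms $e^{\ell_i(u)}$ decay geometrically, so
$$e^{\varphi-1}\le\sum_ie^{\ell_i}\le\frac{4e^{\varphi}}{1-e^{-1/2}}\le11e^{\varphi}.$$
Take $G_\Lambda(x)=e^{1+\theta\langle b_0,x\rangle}\sum_ie^{\ell_i(\langle v,x\rangle)}$. ∎

**Theorem 1 (Real powers of posynomials).** *For every $n$ there is $C_n<\infty$ such that*
$$\Delta_n(p)\le C_n\qquad\text{for all real }p\ge n.$$
*For $n\le3$, this holds for all positive $p\ge n-1$. Moreover, for every $n$, $\Delta_n(p)\to1$ as $p\to\infty$.*

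*Proof.* Fix $F$. Let $\eta=1/(2n+2)$ and $N=N_0(n,\eta)$. Choose a centerpoint for each tuple in $A^N$, and let $B$ be the finite set of chosen points.

We first construct a rule with good average score under a given finitely supported probability $\pi$. On receiving $\mathbf a\in A^n$, draw $x'$ as in Lemma 4. Then draw $N$ fresh points from $P_{x'}$ and return their centerpoint $b$. The law of $b$ depends only on $\mathbf a$ and $\pi$, so this is a rule using $n$ samples.

Condition on a pair $x,x'$ satisfying (2), and let $Q$ be the normalization of $\min(P_x,P_{x'})$. Since $P_{x'}\ge\varepsilon Q$, the fresh points are $\eta$-representative for $Q$ with probability at least $\varepsilon^N/2$. In that case every closed halfspace containing $b$ has $Q$-mass at least $\eta$, and hence $P_x$-mass at least $\varepsilon\eta$. Lemma 1 gives $M_b(x)\ge\varepsilon\eta$. The $\pi$-average of the score is therefore at least
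$$c_n=\gamma_1\varepsilon^{N+1}\eta/2 .$$

The stochastic matrices on $A^n\times B$ form a compact convex set, and $\Psi$ is linear in $w$. By the minimax theorem, for each finite set of inputs there is one rule with score at least $c_n$ at all of them. By compactness, one rule has score at least $c_n$ on all of $\mathbb R^n$. Lemma 2 proves the first assertion.

Now let $n\le3$. It suffices to treat $p=n-1+\theta$ with $0<\theta<1$. Associate a line $\Lambda$ with $(a_1,\dots,a_{n-1})$ as follows:

* if $n=1$, take $\Lambda=\mathbb R$;
* if $n=2$, take $\Lambda=a_1+\mathbb Re_2$;
* if $n=3$, take a line through $a_1$ and $a_2$.

If $(a_1,\dots,a_n)$ is regular for $P_x$, every closed halfspace containing $\Lambda$ has mass at least $\varepsilon$. This is vacuous for $n=1$, and it follows from (R1) for $n=3$. For $n=2$, a halfspace of smaller mass would give a witness for both signs, contrary to (R2). By Lemmas 1, 3 and 5, the function
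$$G(x)=\sum_{a_1,\dots,a_{n-1}\in A}\ G_{\Lambda}(x)\prod_{i<n}c_{a_i}e^{\langle a_i,x\rangle}$$
satisfies $\gamma\varepsilon F^p\le G\le30F^p$.

For the limit, we compare distributions on halfspaces, as in Yatracos's estimator [13]. Take any $0<\eta<1/(2n)$ and let $j=N_0(n,\eta)$. For $\mathbf a\in A^j$, let $X(\mathbf a)$ be the set of $x$ such that $\mathbf a$ is $\eta$-representative for $P_x$.

Let $x_0,\dots,x_n\in X(\mathbf a)$. Each set $\{P_{x_0}\ge P_{x_i}\}$ is the trace on $A$ of a closed halfspace, so $\sum_a(P_{x_0}(a)-P_{x_i}(a))_+\le2\eta$. Thus $\min_iP_{x_i}$ has mass at least $1-2n\eta$. By Lemma 1, the compact convex sets $\{b:M_b(x_i)\ge1-2n\eta\}$ have a common point.

Helly's theorem now gives a point $b(\mathbf a)$ that works for all $x\in X(\mathbf a)$. If $X(\mathbf a)$ is empty, choose any $b(\mathbf a)\in A$. This rule has score at least $(1-\eta)(1-2n\eta)$ everywhere. Apply Lemma 2 and let $\eta\to0$. ∎

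Because the constant does not depend on $F$, the result extends to arbitrary measures. Fractional convolution powers of order $p\ge n$ need not exist, but they always exist up to a bounded factor in the Laplace transform.

**Corollary 1.** *Let $\mu\ne0$ be a positive measure on $\mathbb R^n$ whose Laplace transform $L_\mu$ is finite on a nonempty open set $U$. For every real $p\ge n$, there is a positive measure $\nu$ with $L_\mu^p\le L_\nu\le C_nL_\mu^p$ on $U$.*

*Proof.* Truncating and discretizing $\mu$ gives $F_j\in\mathcal E_n$ converging to $L_\mu$ on $U$. Choose $\nu_j$ with $F_j^p\le L_{\nu_j}\le(C_n+1/j)F_j^p$. These measures are locally bounded, so a subsequence converges vaguely to some $\nu$. For $x\in U$, the bounds at the vertices of a small cube centered at $x$ make the tails of $\int e^{\langle a,x\rangle}d\nu_j(a)$ uniformly small. Hence $L_{\nu_j}(x)\to L_\nu(x)$ along the subsequence. ∎

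### C. Unbounded distortion below the threshold

The lower bounds come from the faces of the Newton polytope. Let $F=\sum_{i=1}^Ke^{\langle a_i,x\rangle}$, with repeated slopes allowed, and let $\Pi=\operatorname{conv}\{a_i\}$. For a face $\Phi$ of $\Pi$, write $|\Phi|=\#\{i:a_i\in\Phi\}$.

**Lemma 6.** *Let $p>0$ be a non-integer and let $r=\lceil p\rceil$. Suppose there is a random face $\Phi$ with $|\Phi|=s$ that contains each fixed face $\Phi'$ with $|\Phi'|\ge r$ with probability at most $\beta$. Then*
$$s^p\le D_p(F)\big((r-1)^ps^{r-1}+\beta K^p\big).$$
*In particular, if $\beta K^p\le s^{r-1}$, then $D_p(F)\ge s^\theta/(1+(r-1)^p)$.*

*Proof.* Suppose $F^p\le G\le DF^p$, and write $G=\sum_bw_be^{p\langle b,x\rangle}$. Every $b$ lies in $\Pi$, since otherwise $G/F^p$ would be unbounded in a separating direction. For a face $\Phi'$, let $x$ tend to infinity in a direction exposing it, or take $x=0$ if $\Phi'=\Pi$. This gives
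$$|\Phi'|^p\le\sum_{b\in\Phi'}w_b\le D|\Phi'|^p.\tag{3}$$

Let $\Phi_b$ be the smallest face containing $b$. Then $b\in\Phi$ if and only if $\Phi_b\subset\Phi$. At most $s^{r-1}$ nonempty faces of $\Phi$ contain fewer than $r$ indices. By (3), the points $b\in\Phi$ with $|\Phi_b|<r$ have total weight at most $D(r-1)^ps^{r-1}$. The other points of $\Phi$ have expected total weight at most $\beta\sum_bw_b\le\beta DK^p$. The two weights always sum to at least $s^p$. ∎

We apply the lemma to a grid of points and polynomial graphs, lifted by squaring so that the graphs become faces. This is a standard device of incidence geometry. A closely related obstruction, also with exponent about $n/3$, is the lower bound of Mustafa and Ray for combinatorial Macbeath regions [14].

**Theorem 2 (Necessity of a linear threshold).** *Let $p>0$ be a non-integer with $p<\lfloor(n+1)/3\rfloor$. There is $c_p>0$ such that, for every sufficiently large $K$, some $F\in\mathcal E_n$ with at most $K$ terms satisfies*
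$$D_p(F)\ge c_pK^{\theta(1-\theta)/\lceil p\rceil^2}.$$
*In particular, $\Delta_n(p)=\infty$.*

*Proof.* Put $r=\lceil p\rceil$, so that $n\ge3r-1$. Unused variables can be set to zero, so we may assume $n=3r-1$.

For positive integers $s,h$, consider the integer pairs $(t,y)$ with $1\le t\le s$ and $0\le y<rhs^{r-1}$. There are $K'=rhs^r$ of them. Give each pair the coefficient one and the slope
$$a(t,y)=(y^2;\ y,yt,\dots,yt^{r-1};\ t,t^2,\dots,t^{2r-2})\in\mathbb R^{3r-1}.$$

Let $\varphi$ be a uniformly random polynomial of degree less than $r$ with coefficients in $\{0,\dots,h-1\}$. The expression $(y-\varphi(t))^2$ is a nonnegative affine function of $a(t,y)$. Its zero set defines a face containing exactly the $s$ indices $(t,\varphi(t))$. Any $r$ of these determine $\varphi$, so Lemma 6 applies with $\beta=h^{-r}$.

Take $h=\lceil(rs^r)^{p/(1-\theta)}\rceil$. Since $r-p=1-\theta$,
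$$\beta (K')^p=h^{-(1-\theta)}(rs^r)^p\le1,\qquad K'\le2(rs^r)^{r/(1-\theta)}.$$
Thus $D_p(F)\ge s^\theta/(1+(r-1)^p)$. Choose the largest $s$ for which the displayed bound on $K'$ is at most $K$. It has order $K^{(1-\theta)/r^2}$. ∎

**Corollary 2.** *$\Delta_1(p)$ is finite for all $p>0$. $\Delta_2(p)$ is finite if and only if $p\ge1$.*

### D. Dependence on the width in unrestricted dimension

Let $W_K(p)$ be the supremum of $D_p(F)$ over all $n$ and all $F\in\mathcal E_n$ with at most $K$ terms. The power mean inequality gives $W_K(p)\le K^{1-\theta}$. For $p>1$ the true exponent is smaller.

**Theorem 3 (Sharp width law).** *If $0<p<1$, then $W_K(p)=K^{1-p}$. If $p>1$ is not an integer, then*
$$\frac{K^{\theta(1-\theta)}}{2(1+\lfloor p\rfloor^p)}\le W_K(p)\le2K^{\theta(1-\theta)}.$$

*Proof.* Write $F=\sum_iz_i$, where each $z_i$ is a single exponential. For $p<1$, we have $F^p\le\sum_i z_i^p\le K^{1-p}F^p$. For $p>1$, it suffices to approximate $F^{1+\theta}$. Take $G=G_1+G_2$, where
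$$G_1=\sum_iz_i^{1+\theta},\qquad G_2=K^{\theta-1}F\sum_iz_i^\theta .$$
Both summands are at most $F^{1+\theta}$. Hölder's inequality gives $F\le(\sum_i z_i^{1+\theta})^{1-\theta}(\sum_i z_i^\theta)^\theta$, and so
$$G\ge G_1^{1-\theta}G_2^\theta\ge K^{-\theta(1-\theta)}F^{1+\theta}.$$

For the lower bounds, take $F=\sum_{i=1}^Ke^{x_i}$, whose Newton polytope is a simplex. A uniformly random face with $s$ vertices satisfies Lemma 6 with $\beta=(s/K)^r$. If $p<1$, the choice $s=1$ gives $D_p(F)\ge K^{1-p}$. If $p>1$, take $s=\lfloor K^{1-\theta}\rfloor\ge K^{1-\theta}/2$, for which $\beta K^p\le s^{r-1}$. ∎

## IV. Exact matching of data at a lower temperature

Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^n$ consist of $m\ge2$ distinct nodes. Call $p>0$ *admissible for $X$* if all data on $X$ that are matched exactly in $\mathrm{LSE}_T$ are also matched exactly in $\mathrm{LSE}_{T/p}$. Equivalently, the convex cone $\mathcal C_X=\{F|_X:F\in\mathcal E_n\}$ is preserved by entrywise $p$-th powers.

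### A. Data on a line

Let $J$ be $\mathbb R$ or $[0,\infty)$. A *test operator* is an operator
$$L=\partial^{\,\epsilon}\prod_{l=1}^j(\partial-a_l)^2,\qquad a_l\in\mathbb R,\quad 2j+\epsilon\le m-1,$$
where $\epsilon=0$ if $J=\mathbb R$, and $\epsilon\in\{0,1\}$ otherwise. The following lemma uses the usual description of the boundary of a moment cone for Chebyshev systems [12].

**Lemma 7.** *Let $G>0$ be real analytic on $\mathbb R$, with $LG\ge0$ for every test operator. Then, on any nodes $x_1<\dots<x_m$, $G$ agrees with an element of $\mathcal E_1$ whose slopes lie in $J$.*

*Proof.* Let $\mathcal C$ be the convex cone generated by the vectors $(e^{ax_i})_i$, $a\in J$. Normalizing these vectors shows that $\overline{\mathcal C}$ is generated by them, the last coordinate vector, and also the first coordinate vector if $J=\mathbb R$.

Suppose that $G|_X$ lies on the boundary of $\mathcal C$. Write it as $H|_X$ plus nonnegative multiples of the permitted coordinate vectors. Here $H$ is zero or an element of $\mathcal E_1$ with slopes in $J$. A supporting hyperplane gives a nonzero function $q(a)=\sum_i\lambda_ie^{ax_i}$ such that:

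* $q\ge0$ on $J$;
* $q$ vanishes at the slopes of $H$, at least doubly at those interior to $J$;
* $\lambda_i=0$ whenever $G(x_i)\ne H(x_i)$.

Let $d$ count the slopes of $H$, with interior slopes counted twice. By the bound on zeros, $q$ has at least $d+1$ terms. Hence $d\le m-1$, and $G-H$ has at least $d+1$ zeros. Since $G>0$, we have $d\ge1$.

The slopes of $H$ define a test operator $L$ of order $d$ with $LH=0$. Factor it as $L=(\partial-a)L'$. By Rolle's theorem, $e^{-ax}L'(G-H)$ has two distinct zeros. It is also nondecreasing, because $LG\ge0$. It therefore vanishes on an interval, and then everywhere by analyticity. The bound on zeros now forces $G=H$.

We have shown that, if $G|_X$ lies on the boundary, then the conclusion holds and some test operator annihilates $G$.

Let $G_t=tG+(1-t)\int_0^1e^{ax}\,da$. For $0\le t<1$, every test operator is strictly positive on $G_t$, so $G_t|_X$ never lies on the boundary. Since $G_0|_X\in\overline{\mathcal C}$, it follows that $G|_X\in\overline{\mathcal C}$. The boundary case has been handled, and interior points belong to $\mathcal C$. ∎

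For $F\in\mathcal E_1$, the matrix $[F(x+(i+i')h)]_{i,i'=0}^j$ is positive semidefinite. By [6], so is its entrywise $p$-th power when $p\ge\max(j-1,0)$. Evaluate this quadratic form at the coefficients of the forward-difference approximation of $\prod_l(\partial-a_l)$, and let $h\to0$. We obtain
$$\prod_{l=1}^j(\partial-a_l)^2\,(F^p)\ge0,\qquad p\ge\max(j-1,0).\tag{4}$$
The same holds for $e^xF^p$, since the factor $e^x$ only shifts the $a_l$.

**Theorem 4 (Critical ratio on the line).** *For any $m$ distinct nodes in $\mathbb R$, a ratio $p>0$ is admissible if and only if $p$ is an integer or $p\ge\lfloor(m-3)/2\rfloor$.*

*Proof.* Integers are admissible. If $p\ge\lfloor(m-3)/2\rfloor$, then (4) covers all test operators for $J=\mathbb R$, and Lemma 7 applies to $F^p$.

For the converse we adapt the binomial example of [6]. Let $p<\lfloor(m-3)/2\rfloor$ be a non-integer and put $j=\lfloor p\rfloor+2$. Then $2j+1\le m$ and $\binom pj<0$. Using $2j+1$ of the nodes, choose a nonzero $q(a)=\sum_i\lambda_ie^{ax_i}$ with double zeros at $0,\dots,j-1$. These exhaust its zeros, so we may choose its sign to have $q\ge0$ and $q(j)>0$. Then $\sum_i\lambda_iG(x_i)\ge0$ for all $G\in\mathcal E_1$. For small $\delta>0$, however,
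$$\sum_i\lambda_i(1+\delta e^{x_i})^p=\binom pj q(j)\delta^j+O(\delta^{j+1})<0.\qquad∎$$

**Example 1.** On any seven points of the line, there are data that can be matched at temperatures $T$ and $T/2$, but not at $2T/3$. The last inequality in the proof is strict, so it also shows that $\Delta_n(p)>1$ for every $n$ and every non-integer $p$. The error in Theorem 1 therefore cannot be removed.

### B. Data in any dimension

**Theorem 5 (Exact cooling of finite data).** *For any $m$ nodes in $\mathbb R^n$, every positive real $p\ge(m-1)(\lfloor m/2\rfloor-1)$ is admissible.*

*Proof.* Put $\rho=\lfloor m/2\rfloor-1$. For $t>0$ and $p'\ge\rho$, the function $(1+te^x)^{p'}$ satisfies Lemma 7 with $J=[0,\infty)$. Indeed, operators with $\epsilon=0$ are covered by (4). For $\epsilon=1$ we have $j\le\rho$, and the derivative of the function is $p'te^x(1+te^x)^{p'-1}$. It is nonnegative, which settles $j=0$, and (4) applies to it when $j\ge1$. Consequently, on any set of at most $m$ positive values of $z$,
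$$(1+tz)^{p'}=\sum_\alpha w_\alpha z^\alpha\tag{5}$$
for finitely many $\alpha\ge0$ and $w_\alpha>0$.

We prove by induction on $K$ that $F^p|_X\in\mathcal C_X$ whenever $F$ has $K$ terms and $p\ge(K-1)\rho$. The case $K=1$ is clear. For $K\ge2$, write $F=u+v$, where $u$ is one exponential, and put $d=(K-2)\rho$. By (5) with $z=v/u$ and $p'=p-d$, we have on $X$
$$v^d(u+tv)^{p-d}=\sum_\alpha w_\alpha\,u^{p-d-\alpha}v^{d+\alpha}.$$
This vector lies in $\mathcal C_X$ by induction, because every real power of $u$ is an exponential. If $d=0$, take $t=1$. Otherwise, use Taylor's formula:
$$F^p=\sum_{i<d}\binom pi u^{p-i}v^i+d\binom pd\int_0^1(1-t)^{d-1}v^d(u+tv)^{p-d}\,dt .$$
All coefficients are positive, and the terms of the finite sum belong to $\mathcal E_n$. The integral restricts to an element of $\mathcal C_X$, since a finite-dimensional convex set contains the mean of every integrable random vector with values in it. This completes the induction.

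By Carathéodory's theorem, every element of $\mathcal C_X$ has a representation with $K\le m$. ∎

**Remark 1.** For $X=\{e_i+e_j:1\le i\le j\le N\}$, the closure of $\mathcal C_X$ is the cone of completely positive $N\times N$ matrices. Theorem 5 thus shows that this cone is preserved by every real entrywise power $p\ge N^2(N+1)^2/8$.

## V. Relation with feedforward neural networks

Consider a network with $n$ inputs, $K$ hidden neurons and temperature $T$, and let $S=T/p$ with $p$ a non-integer. By (1), its worst-case uniform distance from $\mathrm{LSE}_S$ is as follows.

| Regime | Worst-case distance |
|---|---|
| $p\ge n$, or $n\le3$ and $p\ge n-1$ | at most $\frac S2\log C_n$, for all $K$ |
| $n$ fixed, $p\to\infty$ | $o(S)$, uniformly in $K$ |
| $p<\lfloor(n+1)/3\rfloor$ fixed, $K\to\infty$ | $\Theta(S\log K)$ |
| $p>1$ fixed, $n$ unrestricted | $\frac12\theta(1-\theta)S\log K+O_p(S)$ |

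For any target function $g$ on any subset of $\mathbb R^n$, let $E_T(g)$ be its best uniform approximation error in $\mathrm{LSE}_T$. The triangle inequality gives
$$E_S(g)\le E_T(g)+\tfrac S2\log C_n\qquad\text{for all }0<S\le T/n.$$
These statements concern expressive power. The colder network may be much wider than the original one, and the constant $C_n$ obtained from Ramsey's theorem is very large.

## VI. Conclusions

The classes $\mathrm{LSE}_T$ are nested only along integer temperature ratios. Beyond a threshold linear in the input dimension, they are nested up to an error proportional to the new temperature and independent of the width. Below a threshold of the same order, the error at non-integer ratios grows with the width. On a finite data set, sufficient cooling always preserves an exact fit.

Two gaps remain. The supremum of the ratios with $\Delta_n(p)=\infty$ lies between $\lfloor(n+1)/3\rfloor$ and $n$, and we have not determined it for any $n\ge3$. For exact matching on $m$ nodes in arbitrary dimension, the worst-case threshold lies between $\lfloor(m-3)/2\rfloor$ and $m^2/2$, and we do not know whether it is linear in $m$.
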